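\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\title{The Exact Mixing Rate of Stochastic Accelerated Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the exact exponential rate at which stochastic accelerated gradient descent (SAGD) on least-squares regression approaches its invariant distribution in Wasserstein distance. Zhang, Daneshmand and Hofmann bounded this rate for symmetric inputs by coupling two chains that read the same data, and later bounds use the same coupling. For data with a positive density and finite moments, we prove that the true rate is the largest of three numbers, which govern the mean, the covariance and the power-law tail of the iterates. It is strictly better than the coupling rate. The formula needs no symmetry and holds for every Wasserstein distance of order $p\ge2$. For arbitrary inputs with noisy labels, including discrete inputs, we prove upper and lower bounds that coincide under a spectral condition. Examples show that each of the three numbers can be the rate. They also show that the Wasserstein-2 exponent can be twice the coupling exponent, and our lower bound rules out any larger gain.
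\end{abstract}

\section{Introduction}\label{sec:intro}
With a constant stepsize and noisy labels, a stochastic gradient method does not settle at a minimizer. Its iterates form a Markov chain, and the speed at which this chain becomes stationary measures how long the initialization is remembered \cite{DDB}. Zhang, Daneshmand and Hofmann \cite{ZDH} applied this view to momentum methods and proved a bound on the mixing rate. Here we compute that rate. As in their work, the problem is least-squares regression:
\[
\min_{w\in\R^d}\ \E f_z(w),\qquad f_z(w)=\tfrac12(y-w^\top x)^2,\qquad z=(x,y)\in\R^d\times\R,
\]
where $S=\E[xx^\top]$ is positive definite.

\paragraph{The SAGD chain.}
Let $z_n=(x_n,y_n)$ be independent copies of $z$. For parameters $\alpha\ge0$, $0<\beta<1$ and $\gamma>0$, SAGD is the recurrence
\[
w_n=w_{n-1}+\beta(w_{n-1}-w_{n-2})-\gamma\nabla f_{z_n}\big(w_{n-1}+\alpha(w_{n-1}-w_{n-2})\big).
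\]
It includes the heavy ball method ($\alpha=0$) and Nesterov's method ($\alpha=\beta$). The pairs $u_n=(w_n,w_{n-1})$ form a Markov chain on $\R^{2d}$:
\begin{equation}\label{eq:chain}
u_n=A_nu_{n-1}+b_n,\qquad
A_n=\begin{bmatrix}(1+\beta)I-(1+\alpha)\gamma x_nx_n^\top&\alpha\gamma x_nx_n^\top-\beta I\\ I&0\end{bmatrix},\qquad
b_n=\begin{bmatrix}\gamma y_nx_n\\0\end{bmatrix}.
\end{equation}
We write $\pi$ for its invariant distribution, $\rho$ for the spectral radius of $\bar A=\E A_1$, and
\begin{equation}\label{eq:lambda}
B_n=A_n\cdots A_1,\qquad \lambda(s)=\lim_{n\to\infty}\big(\E\|B_n\|^s\big)^{1/n}.
\end{equation}

\paragraph{The coupling rate.}
Two chains that read the same data differ by $B_n(u_0-u_0')$. The Wasserstein-2 distance $W_2$ between their laws therefore decays at rate $\lambda(2)^{1/2}$ or better. The main theorem of \cite{ZDH} (Theorem~5 there) is a bound of this kind. For symmetric inputs, it bounds $W_2^2$ by a multiple of $\rho_\epsilon(C_\Theta)^{n+1}/\epsilon$, where $C_\Theta$ is a $3d\times3d$ matrix built from four moments of $x$ and $\rho_\epsilon$ is the pseudospectral radius. As $\epsilon\to0$, $\rho_\epsilon(C_\Theta)$ decreases to $\lambda(2)$; see Section~\ref{sec:spectral}. However, $W_2$ is an infimum over all couplings, which leaves a question open:
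\begin{center}
\textit{At what rate does the law of the SAGD iterates actually converge?}
\end{center}

\paragraph{The exact rate.}
Suppose that $z$ has a positive density and finite moments, that $\lambda(2)<1$, and that $\beta\ne\alpha/(1+\alpha)$. Let $\zeta>2$ solve $\lambda(\zeta)=1$. We prove that the $W_2$ mixing rate is exactly
\begin{equation}\label{eq:intro}
R_2=\max\big\{\rho,\ \lambda(2),\ \lambda(1+\zeta/2)\big\},\qquad\text{and that}\qquad R_2<\lambda(2)^{1/2}.
\end{equation}
Theorem~\ref{thm:exact} gives the formula for every $W_p$ with $p\ge2$. Theorem~\ref{thm:general} allows any input distribution with enough moments. With noisy labels, it bounds the $W_2$ rate by $\max\{\rho,\lambda(2),\lambda(s)^{1/2}\}$, where $s\ge2$ can be optimized and $s=2$ returns the coupling rate. The upper bounds come from moving the initial law continuously and averaging the velocities of all trajectories that arrive at the same point. This average contains cancellations that the moments of $\|B_n\|$ do not see.

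\section{Related Works}
Dieuleveut, Durmus and Bach \cite{DDB} proved Wasserstein convergence of constant-stepsize stochastic gradient descent (SGD) by running two chains on the same data. This synchronous coupling was applied to momentum methods in \cite{CGZ} and \cite{ZDH}. For SGD with isotropic Gaussian inputs, G\"urb\"uzbalaban, \c{S}im\c{s}ekli and Zhu \cite[Theorem~8]{GSZ} obtained the $W_p$ rate $\lambda(p)^{1/p}$ for $1\le p<\zeta$. Wu \cite{Wu} and Lee, Zummo and Wu \cite{LZW} recently proved moment contraction for Nesterov's method and momentum SGD on more general objectives, without symmetry. They also solve some quadratic benchmarks exactly. These results concern the synchronous coupling, which for \eqref{eq:chain} cannot give a rate below $\lambda(p)^{1/p}$ (Section~\ref{sec:realizable}). To our knowledge, the mixing rate itself has not been determined when the matrices $A_n$ are random and the labels are noisy.

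A second line of work asks how small $\lambda(2)$ can be made by tuning. Accelerated bounds appear in \cite{Jain}, and limitations of momentum in \cite{Kidambi,Morwani}. Our theorems hold for a given tuning and can be combined with such estimates. The number $\zeta$ is Kesten's tail index \cite{Kesten,GL}, which was studied for SGD in \cite{GSZ,HM,DM}. There it describes the invariant distribution. In \eqref{eq:intro} it also enters the speed of convergence.

Our proofs adapt several known ideas. Splitting an operator into a smoothing part and a small remainder is the method of quasi-compactness; see \cite{Hennion}, and \cite{GHL} for convergence rates of iterated random maps in weighted supremum norms. Wasserstein distances are bounded by negative Sobolev norms in \cite{Peyre,Ledoux} and by pointwise gradient estimates in \cite{Kuwada}. Lemma~\ref{lem:transport} combines these two mechanisms. The operators on homogeneous functions in the proof of Lemma~\ref{lem:convex} are standard in the theory of random matrix products \cite{Kesten,GL}.

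\section{Preliminaries}
\paragraph{Notations.}
We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\jb{u}=(1+|u|^2)^{1/2}$. Throughout, $p\ge2$ and $q=p/(p-1)$. The distance $W_p(\nu,\nu')$ is the infimum of $(\E|Z-Z'|^p)^{1/p}$ over $Z\sim\nu$ and $Z'\sim\nu'$. The law of $Z$ is $\nu(Z)$. The transition kernel of \eqref{eq:chain} is $P$, and $\E_u$, $\Pr_u$ refer to the chain started at $u$. Random initial points are independent of the data. Unrolling the recurrence gives
\[
u_n=B_nu_0+\xi_n,\qquad \xi_n=\sum_{j=1}^nB_{n,j}b_j,\qquad B_{n,j}=A_n\cdots A_{j+1}.
\]
Positive constants $c,C$ may depend on the law of $z$, the parameters, and the exponents and rates under discussion. They never depend on $n$, on the initial condition, or on a test function.

\paragraph{Moments of matrix products.}
If $\E\|A_1\|^s<\infty$, submultiplicativity shows that the limit \eqref{eq:lambda} exists and that
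\[
\lambda(s)^n\le\E\|B_n\|^s\le C\theta^n\qquad\text{for every }\theta>\lambda(s).
\]
By the inequalities of H\"older and Jensen, $\lambda$ is log-convex with $\lambda(0)=1$, the function $\lambda(s)^{1/s}$ is nondecreasing, and $\rho\le\lambda(1)$. We call $s\ge2$ \emph{admissible} if
\[
\E(\|A_1\|+|b_1|)^s<\infty\qquad\text{and}\qquad\lambda(s)<1.
\]
Every number in $[2,s]$ is then admissible as well.

\paragraph{Two classical results.}
The first bounds a Wasserstein distance by the length of a curve.
\begin{lemma}[{\cite[Theorem 8.3.1]{AGS}}]\label{lem:AGS}
Let $(\mu_\sigma)_{0\le\sigma\le1}$ be a $W_p$-continuous curve of probability measures on $\R^{2d}$ with finite $p$-th moments. Let $v$ be a Borel vector field with $\partial_\sigma\mu_\sigma+\operatorname{div}(v_\sigma\mu_\sigma)=0$ in the sense of distributions on $(0,1)\times\R^{2d}$. Then $W_p(\mu_0,\mu_1)\le\int_0^1\|v_\sigma\|_{L^p(\mu_\sigma)}\,d\sigma$.
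\end{lemma}
\begin{lemma}[Krein--Rutman \cite{KR}]\label{lem:KR}
Let $\mathcal L$ be a compact linear operator on the continuous functions on a compact metric space. If $\mathcal L$ preserves nonnegativity and has positive spectral radius, then this radius is an eigenvalue with a nonnegative eigenfunction.
\end{lemma}
We also use an elementary fact. Suppose that a family of finite measures is compact in total variation, and that each member is absolutely continuous with respect to a measure $m$. Then the family is uniformly absolutely continuous with respect to $m$, as one sees by covering it with finitely many small balls.

\paragraph{Data distribution.}
We work under one of two assumptions. Neither asks for symmetry or for a well-specified model.
\begin{assumption}[Noisy labels]\label{as:labels}
Almost surely, the conditional law of $y$ given $x$ is equivalent to Lebesgue measure on $\R$.
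\end{assumption}
This places no restriction on $x$. It holds, for instance, for a finite data set whose labels receive fresh Gaussian noise at each step.
\begin{assumption}[Positive density]\label{as:density}
The law of $z$ is equivalent to Lebesgue measure on $\R^{d+1}$ and has moments of all orders. Moreover, $\beta\ne\alpha/(1+\alpha)$.
\end{assumption}
Assumption~\ref{as:density} implies Assumption~\ref{as:labels} and covers every nondegenerate Gaussian model. At the excluded value of $\beta$, the points where gradients are evaluated follow plain SGD. The heavy ball method and Nesterov's method are never excluded.

\section{Invariant distribution}
We first record the standard consequences of the synchronous coupling.
\begin{lemma}\label{lem:invariant}
Let $s$ be admissible. The chain has a unique invariant distribution $\pi$, which has a finite $s$-th moment, and $\E_u\jb{u_n}^s\le C\jb{u}^s$. For $p\le s$ and every initial law $\nu$,
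\begin{equation}\label{eq:coupling}
W_p(\nu P^n,\pi)\le(\E\|B_n\|^p)^{1/p}\,W_p(\nu,\pi).
\end{equation}
\end{lemma}
\begin{proof}
The terms of $\sum_{j\ge1}A_1\cdots A_{j-1}b_j$ decay geometrically in $L^s$, and the $n$-th partial sum has the law of $\xi_n$. Let $\pi$ be the law of the sum. Separating the first term shows that $\pi$ is invariant. Since $B_n\to0$ in $L^s$, we obtain the moment bound and weak convergence to $\pi$ from every initial law, hence uniqueness. For \eqref{eq:coupling}, couple the initial points optimally and use the same data.
\end{proof}
Lemma~4 of \cite{ZDH} identifies the marginals of $\pi$ with the invariant distribution of SGD. We do not use this identification, which fails in general. For example, take $d=1$, $x=\pm1$, an independent $y\sim\mathcal N(0,1)$, $\alpha=0$ and $\gamma=1$. The SGD iterate is $x_ny_n$, with variance one. The SAGD iterate is $\beta(w_{n-1}-w_{n-2})+x_ny_n$, whose stationary variance is larger.

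\section{Mixing analysis}
Following \cite{ZDH}, we measure mixing for chains that start at rest. Put
\[
\mathcal U=\{(w,w):|w|\le1\},\qquad
\Delta_p(n)=\sup_{u\in\mathcal U}W_p\big(P^n(u,\cdot),\pi\big),\qquad R_p=\lim_{n\to\infty}\Delta_p(n)^{1/n}.
\]
Each formula for $R_p$ below includes the claim that the limit exists. Our upper bounds apply to general initial laws.

\paragraph{An exact formula.} The following theorem is our main result.
\begin{theorem}\label{thm:exact}
Suppose that Assumption~\ref{as:density} holds, $p\ge2$ and $\lambda(p)<1$. There is a unique $\zeta>p$ with $\lambda(\zeta)=1$, and
\begin{equation}\label{eq:exact}
R_p=\max\big\{\rho,\ \lambda(2),\ \lambda(1+\zeta/q)\big\}<\lambda(p)^{1/p}.
\end{equation}
For every $R>R_p$ there is a constant $C$ such that, for all initial laws and all $n$,
\[
W_p(\nu(u_n),\pi)\le CR^n\,\E\jb{u_0}^\zeta .
\]
\end{theorem}
The first two terms in \eqref{eq:exact} are the rates associated with first and second moments. The third comes from the tail of $\pi$. Roughly speaking, $W_p$ controls test functions whose gradient lies in $L^q(\pi)$, and such functions can grow almost as fast as $|u|^{1+\zeta/q}$. None of the three terms depends on the distribution of the labels.

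\paragraph{Arbitrary inputs.} Without a density for $x$, we have the following bounds.
\begin{theorem}\label{thm:general}
Let $2\le p\le s$, with $s$ admissible.
\begin{itemize}
\item[(a)] With no further assumption, $\Delta_p(n)\ge c\,\max\{\rho,\lambda(2),\lambda(1+s/q)\}^n$ for all $n$.
\item[(b)] Suppose that Assumption~\ref{as:labels} holds, or that $s=p$. For every $R>\max\{\rho,\lambda(2),\lambda(s)^{1/p}\}$ there is a constant $C$ such that, for all initial laws and all $n$,
\[
W_p(\nu(u_n),\pi)\le CR^n\,\E\jb{u_0}^s .
\]
\end{itemize}
\end{theorem}
By the triangle inequality, both theorems also bound the distance between two chains with different initial laws, which is the form used in \cite{ZDH}. The case $s=p=2$ gives the coupling rate without symmetry. It also shows that $\Delta_2(n)\ge c\lambda(2)^n$, so the $W_2$ exponent is at most twice the coupling exponent. Comparing (a) with (b) gives a second exact result.
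\begin{corollary}\label{cor:exact}
Suppose that Assumption~\ref{as:labels} holds and that $\lambda(s)\le\max\{\rho,\lambda(2)\}^p$ for some admissible $s\ge p$. Then $R_p=\max\{\rho,\lambda(2)\}$.
\end{corollary}

\section{Spectral analysis}\label{sec:spectral}
The number $\rho$ is the rate of the deterministic accelerated method. It is the largest modulus of a root of
\begin{equation}\label{eq:char}
(X-1)(X-\beta)+\gamma\sigma\big((1+\alpha)X-\alpha\big),
\end{equation}
as $\sigma$ ranges over the eigenvalues of $S$. At even integers, $\lambda$ is also given by a finite matrix.
\begin{lemma}\label{lem:even}
If $k$ is even and $\E\|A_1\|^k<\infty$, then $\lambda(k)$ is the spectral radius of the map $\phi\mapsto\E\phi(A_1\,\cdot)$ on homogeneous polynomials of degree $k$.
\end{lemma}
\begin{proof}
Give this space the supremum norm on the unit sphere. It contains $|\cdot|^k$, so the $n$-th power of the map has norm $\sup_{|v|=1}\E|B_nv|^k$. This is within a constant factor of $\E\|B_n\|^k$.
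\end{proof}
For even $s$, the condition in Corollary~\ref{cor:exact} can therefore be checked from the first $2s$ moments of $x$. For $k=2$ the map is $M\mapsto\E[A_1^\top MA_1]$. In an eigenbasis of $S$, the computation in \cite{ZDH} uses that the coordinates of $x$ are symmetric and have uncorrelated squares. In that setting $C_\Theta$ is the restriction of this map to symmetric matrices with four diagonal blocks. That subspace contains the identity, so $C_\Theta$ has spectral radius $\lambda(2)$.

\section{Examples}
In both examples, $y$ is $w_*^\top x$ plus independent Gaussian noise of positive variance. The first example shows that the coupling exponent can be off by the full factor of two, for any fixed momentum.
\begin{example}[Isotropic inputs]\label{ex:iso}
The coordinates of $x$ are i.i.d.\ standard Gaussian or i.i.d.\ Rademacher. The parameters $\alpha$, $\beta$ and $\eta\in(0,2)$ are fixed, and $\gamma=(1-\beta)\eta/d$.
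\end{example}
\begin{lemma}\label{lem:iso}
In Example~\ref{ex:iso}, $R_2=\max\{\rho,\lambda(2)\}$ for all large $d$. As $d\to\infty$,
\[
\rho=1-\frac{\eta+o(1)}d,\qquad \lambda(2)=1-\frac{\eta(2-\eta)+o(1)}d .
\]
\end{lemma}
For $\eta<1$ and large $d$, the chain mixes at exactly the deterministic rate. For $\eta>1$ and large $d$, its rate is exactly the square of the coupling rate. At the best value $\eta=1$, the rate is $1-(1+o(1))/d$, while the coupling gives $1-(1+o(1))/(2d)$. The second example shows that the tail term in \eqref{eq:exact} is needed.
\begin{example}[A weakly damped heavy ball]\label{ex:hb}
Let $d=1$, and let $x$ be an $\mathcal N(1,\epsilon^2)$ variable multiplied by an independent random sign. Fix $\eta>2$ and take $\alpha=0$, $\beta=\exp(-4\eta\epsilon^2/3)$ and $\gamma=(1+\beta-\sqrt\beta)/(1+\epsilon^2)$.
\end{example}
\begin{lemma}\label{lem:hb}
In Example~\ref{ex:hb}, $\lambda(2)<1$ for small $\epsilon$. As $\epsilon\to0$, we have $\zeta\to2\eta-2$ and
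\[
-\frac3{\epsilon^2}\big(\log\rho,\ \log\lambda(2),\ \log\lambda(1+\zeta/2)\big)\longrightarrow\big(2\eta,\ 4(\eta-2),\ \eta(\eta-2)\big).
\]
In particular, $R_2=\lambda(1+\zeta/2)>\max\{\rho,\lambda(2)\}$ if $2<\eta<4$ and $\epsilon$ is small.
\end{lemma}
Both lemmas are proved in Appendix~\ref{app:examples}.

\section{Comparison with realizable least-squares}\label{sec:realizable}
Some label noise is necessary for an improvement over the coupling rate.
\begin{lemma}
If $y=w_*^\top x$ almost surely and $p$ is admissible, then $R_p=\lambda(p)^{1/p}$.
\end{lemma}
\begin{proof}
Here $\pi$ is the point mass at $u_*=(w_*,w_*)$, so $W_p(P^n(u,\cdot),\pi)=\|B_n(u-u_*)\|_{L^p}$. This gives the upper bound. Taking $u=v$ and $u=0$ gives $\|B_nv\|_{L^p}\le2\Delta_p(n)$ for $v\in\mathcal U$, and the lower bound follows from Lemma~\ref{lem:rest} in the appendix.
\end{proof}
The dependence on the initial law in our theorems is also different from that in \eqref{eq:coupling}, and it has to be. For any labels,
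\[
\lim_{M\to\infty}M^{-1}W_p\big(P^n(Mv,\cdot),P^n(0,\cdot)\big)=\|B_nv\|_{L^p}.
\]
Hence an inequality $W_p(\nu P^n,\nu'P^n)\le CR^nW_p(\nu,\nu')$ for all $\nu,\nu'$ forces $R\ge\lambda(p)^{1/p}$. No contraction estimate of this form, whatever the coupling, can reach \eqref{eq:exact}.

\section{Proof outline for Theorems~\ref{thm:exact} and~\ref{thm:general}}
This section reduces the theorems to lemmas that are proved in the supplementary.

\paragraph{The lower bound.}
Linear test functions detect $\rho$. For $k\ge2$, the second difference of $u\mapsto\E_u|u_n|^k$ in direction $v$ is at least $2\E|B_nv|^k$, which detects $\lambda(k)$. Appendix~\ref{app:lower} derives Theorem~\ref{thm:general}(a) from these two observations.

\paragraph{An operator on vector fields.}
For $g:\R^{2d}\to\R^{2d}$, define
\[
Tg(u)=\E[A_1^\top g(A_1u+b_1)],\qquad\text{so that}\qquad T^ng(u)=\E_u[B_n^\top g(u_n)].
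\]
This operator propagates gradients, since $\nabla P\phi=T\nabla\phi$. For $r\ge1$, put
\[
\|h\|_{(r)}=|h(0)|+\sup_{u\ne u'}\frac{|h(u)-h(u')|}{|u-u'|\,(\jb u+\jb{u'})^{r-1}}.
\]
On fields for which this norm is finite, $T^n$ decays at the rate we are aiming for.
\begin{lemma}\label{lem:regular}
Let $1+r$ be admissible and $R>\max\{\rho,\lambda(2),\lambda(1+r)\}$. Then $|T^nh(u)|\le CR^n\jb u^r\|h\|_{(r)}$.
\end{lemma}

\paragraph{Splitting rough fields.}
To bound $W_p$ we must treat fields that are controlled only in $L^q(\pi)$. Given $r\ge1$, $t\ge0$ and a function $G\ge0$, write
\[
K_G(u)=\jb u^r+\jb u^{t/p}G(u)^{1/q}.
\]
\begin{definition}
Let $1+r$ and $p+t$ be admissible, and let $\theta>0$. The chain has an \emph{$(r,t,\theta)$-splitting} if there are $N\ge1$ and $C$ with the following property. For every bounded Borel $G\ge0$ with $\int G\,d\pi\le1$, and every Borel field $g$ with $|g|\le K_G$, there is a field $h$ such that
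\[
\|h\|_{(r)}\le C\qquad\text{and}\qquad|T^Ng-h|\le\theta^NK_{P^NG}.
\]
\end{definition}
\begin{lemma}\label{lem:transport}
If the chain has an $(r,t,\theta)$-splitting and $R>\max\{\theta,\rho,\lambda(2),\lambda(1+r)\}$, then
\[
W_p(\nu(u_n),\pi)\le CR^n\,\E\jb{u_0}^{\max\{1+r,\,p+t\}}.
\]
\end{lemma}
Label noise smooths $T^Ng$ on bounded sets, which gives a first splitting.
\begin{lemma}\label{lem:split1}
Under Assumption~\ref{as:labels}, let $s\ge p$ be admissible. The chain has a $(1,s-p,\theta)$-splitting for every $\theta>\max\{\lambda(2),\lambda(s)^{1/p}\}$.
\end{lemma}
A density for the inputs smooths $T^Ng$ near $u$ at scale $|u|$, and then $\theta$ can be arbitrarily small.
\begin{lemma}\label{lem:convex}
Under Assumption~\ref{as:density}, $\lambda$ is positive and strictly log-convex on $(0,\infty)$, and $\lambda(s)\to\infty$ as $s\to\infty$. In particular, if $\lambda(p)<1$, there is a unique $\zeta>p$ with $\lambda(\zeta)=1$.
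\end{lemma}
\begin{lemma}\label{lem:split2}
Under Assumption~\ref{as:density}, let $\lambda(p)<1$ and $\zeta/q<r<\zeta-1$. The chain has an $(r,0,\theta)$-splitting for every $\theta>0$.
\end{lemma}
Since $\zeta>p$, this range of $r$ is nonempty and lies above $p-1\ge1$.

\paragraph{Conclusion of the proofs.}
Theorem~\ref{thm:general}(b) follows from \eqref{eq:coupling} when $s=p$. Under Assumption~\ref{as:labels} it follows from Lemmas~\ref{lem:transport} and~\ref{lem:split1}.

For Theorem~\ref{thm:exact}, note that $\lambda$ is continuous on $(0,\infty)$ and that every $s\in[2,\zeta)$ is admissible. The lower bound follows from Theorem~\ref{thm:general}(a) as $s\uparrow\zeta$. The upper bound follows from Lemmas~\ref{lem:transport} and~\ref{lem:split2}, with $r$ close to $\zeta/q$ and $\theta$ small. Finally, $1+\zeta/q=\frac1p\,p+\frac1q\,\zeta$, so Lemma~\ref{lem:convex} gives
\[
\lambda(1+\zeta/q)<\lambda(p)^{1/p},\qquad \rho\le\lambda(1)<\lambda(p)^{1/p},\qquad\lambda(2)\le\lambda(p)^{2/p}<\lambda(p)^{1/p}.
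\]
This is the strict inequality in \eqref{eq:exact}.\qed

\section{Discussions}
For data with a positive density, the Wasserstein mixing rate of SAGD is given by \eqref{eq:exact} and is strictly better than the coupling rate. The same arguments apply to SGD (Appendix~\ref{app:sgd}), so the two methods can be compared through their true rates. Three questions remain. (i) Our prefactors come partly from compactness and are not explicit. By Section~\ref{sec:realizable}, they cannot stay bounded as the label noise vanishes. (ii) For discrete or bounded inputs outside the range of Corollary~\ref{cor:exact}, the bounds of Theorem~\ref{thm:general} need not meet. (iii) We have not treated $p<2$, which includes chains with infinite stationary variance.

\appendix
\section{Supplementary}

\subsection{Moment estimates}
\begin{lemma}\label{lem:mixed}
Let $k,l\ge0$ with $\E(\|A_1\|+|b_1|)^{k+l}<\infty$. Let $H_0\supset H_1\supset\cdots$ be events, with $H_n$ determined by $z_1,\dots,z_n$. If $\theta$ exceeds both $\lambda(k+l)$ and $\limsup_n\E[\|B_n\|^k;H_n]^{1/n}$, then
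\[
\E_u\big[\|B_n\|^k\jb{u_n}^l;H_n\big]\le C\theta^n\jb u^l .
\]
\end{lemma}
\begin{proof}
Choose $\theta'<\theta$ that also exceeds both numbers. We have
\[
\jb{u_n}^l\le(n+2)^l\Big(1+\|B_n\|^l|u|^l+\sum_{j=1}^n\|B_{n,j}\|^l|b_j|^l\Big).
\]
The first two terms in the bracket contribute at most $C\theta'^n\jb u^l$. For the others, use $\|B_n\|\le\|B_{n,j}\|\|A_j\|\|B_{j-1}\|$ and $H_n\subset H_{j-1}$. By independence, the $j$-th term contributes at most
\[
\E\|B_{n,j}\|^{k+l}\cdot\E\big[\|A_j\|^k|b_j|^l\big]\cdot\E\big[\|B_{j-1}\|^k;H_{j-1}\big]\le C\theta'^n .
\]
Replacing $\theta'$ by $\theta$ absorbs the polynomial factors.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
Let $\|h\|_{(r)}\le1$ and $h_n=T^nh$. Choose $\theta$ with $\max\{\rho,\lambda(2),\lambda(1+r)\}<\theta<R$. Lemma~\ref{lem:mixed}, with $k=2$, $l=r-1$ and sure events, gives
\[
|h_n(u)-h_n(0)|\le|u|\,\E\big[\|B_n\|^2(\jb{B_nu+\xi_n}+\jb{\xi_n})^{r-1}\big]\le C\theta^n\jb u^r .
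\]
At the origin,
\[
h_{n+1}(0)=\E[A_1^\top h_n(b_1)]=\bar A^\top h_n(0)+\E\big[A_1^\top(h_n(b_1)-h_n(0))\big].
\]
The last term has norm at most $C\theta^n\E[\|A_1\|\jb{b_1}^r]\le C\theta^n$. Since $\|\bar A^n\|\le C\theta^n$, solving this recurrence gives $|h_n(0)|\le C(n+1)\theta^n\le CR^n$.
\end{proof}

\subsection{The lower bound}\label{app:lower}
Initial points at rest already see the full growth of the matrix products.
\begin{lemma}\label{lem:rest}
For admissible $k$, we have $\rho^n\le C\sup_{v\in\mathcal U}|\bar A^nv|$ and $\lambda(k)^n\le C\sup_{v\in\mathcal U}\E|B_nv|^k$.
\end{lemma}
\begin{proof}
Since $\bar A(w,w)=(w-\gamma Sw,w)$ and $S$ is invertible, $\mathcal U\cup\bar A\mathcal U$ contains a basis of $\R^{2d}$. It suffices to bound $\bar A^n$ and $B_n$ on this basis. For $v\in\mathcal U$ we have $|\bar A^n\bar Av|\le\|\bar A\||\bar A^nv|$. Jensen's inequality in $A_1$ gives $\E|B_n\bar Av|^k\le\E|B_{n+1}v|^k\le\E\|A_1\|^k\,\E|B_nv|^k$.
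\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}(a)]
For $v\in\mathcal U$ we have $|\bar A^nv|=|\E_vu_n-\E_0u_n|\le2\Delta_p(n)$. Lemma~\ref{lem:rest} gives $\Delta_p(n)\ge c\rho^n$.

Now let $k\in\{2,1+s/q\}$ and $\phi=|\cdot|^k$. In both cases $2\le k\le s$ and $(k-1)q\le s$. Apply
\[
|\phi(a)-\phi(a')|\le k|a-a'|(|a|+|a'|)^{k-1}
\]
to an optimal coupling of $P^n(u,\cdot)$ and $\pi$. By H\"older's inequality and Lemma~\ref{lem:invariant},
\[
\Big|P^n\phi(u)-\int\phi\,d\pi\Big|\le C\Delta_p(n)\qquad(u\in\mathcal U).
\]
Convexity and the parallelogram law give $|a+a'|^k+|a-a'|^k\ge2(|a|^2+|a'|^2)^{k/2}\ge2|a|^k+2|a'|^k$. With $a=\xi_n$ and $a'=B_nv$, this yields
\[
2\E|B_nv|^k\le P^n\phi(v)+P^n\phi(-v)-2P^n\phi(0)\le C\Delta_p(n)\qquad(v\in\mathcal U).
\]
Lemma~\ref{lem:rest} gives $\Delta_p(n)\ge c\lambda(k)^n$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:transport}}
We may assume that the moment of $u_0$ in the statement is finite. By \eqref{eq:coupling}, it suffices to treat $n=kN$.

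\paragraph{A pointwise estimate.}
Let $g$ be a bounded Borel field with $\|g\|_{L^q(\pi)}\le1$, and put $G=|g|^q$ and $g_0=g$. Every $P^{jN}G$ is bounded and has $\pi$-integral at most one. Repeated splitting therefore gives fields with
\[
T^Ng_j=h_j+\theta^Ng_{j+1},\qquad\|h_j\|_{(r)}\le C,\qquad|g_j|\le K_{P^{jN}G}.
\]
Hence $T^ng=\sum_{j<k}\theta^{jN}T^{(k-1-j)N}h_j+\theta^ng_k$. Apply Lemma~\ref{lem:regular} to each $h_j$ and sum, using $\theta<R$. After rescaling $g$, we obtain for every bounded Borel field
\begin{equation}\label{eq:pointwise}
|T^ng(u)|\le CR^n\Big(\jb u^r\|g\|_{L^q(\pi)}+\jb u^{t/p}\big(P^n|g|^q(u)\big)^{1/q}\Big).
\end{equation}

\paragraph{A curve that retains part of $\pi$.}
Take $U\sim\pi$ and $\tau$ uniform on $(0,1)$, independent of each other, of $u_0$ and of the data. For $0\le\sigma\le1$, put
\[
U_\sigma=U+\frac{(\sigma-\tau)_+}{1-\tau}(u_0-U),\qquad Z_\sigma=B_nU_\sigma+\xi_n,\qquad\mu_\sigma=\nu(Z_\sigma).
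\]
This is a $W_p$-continuous curve from $\pi$ to $\nu(u_n)$. Since $U_\sigma=U$ when $\tau\ge\sigma$, we have $\mu_\sigma\ge(1-\sigma)\pi$. Consequently
\begin{equation}\label{eq:dominate}
\|g\|_{L^q(\pi)}\le(1-\sigma)^{-1/q}\|g\|_{L^q(\mu_\sigma)}.
\end{equation}
The derivative of $U_\sigma$ is $\dot U_\sigma=J_\sigma(u_0-U)$, where $J_\sigma=\one\{\tau<\sigma\}/(1-\tau)$. Direct integration gives
\[
\E J_\sigma=\log\frac1{1-\sigma},\qquad\|J_\sigma\|_{L^p}\le(1-\sigma)^{-1/q}.
\]

\paragraph{The averaged velocity.}
Let $v_\sigma(a)=\E[B_n\dot U_\sigma\mid Z_\sigma=a]$. A jointly Borel version is obtained by treating $\sigma$ as an independent uniform variable and conditioning on $(\sigma,Z_\sigma)$. For smooth $\varphi$ with compact support in $(0,1)\times\R^{2d}$, the identity $\E\int_0^1\frac d{d\sigma}\varphi(\sigma,Z_\sigma)\,d\sigma=0$ is the continuity equation of Lemma~\ref{lem:AGS}.

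The variable $Y=\jb U+\jb{u_0}$ is independent of $J_\sigma$, and it bounds both $\jb{U_\sigma}$ and $|u_0-U|$. For almost every $\sigma$ and all bounded $g$, \eqref{eq:pointwise} and H\"older's inequality give
\begin{align*}
\Big|\int g^\top v_\sigma\,d\mu_\sigma\Big|&=\big|\E[T^ng(U_\sigma)^\top\dot U_\sigma]\big|\\
&\le CR^n\Big(\E J_\sigma\,\E Y^{1+r}\,\|g\|_{L^q(\pi)}+\|J_\sigma\|_{L^p}(\E Y^{p+t})^{1/p}\|g\|_{L^q(\mu_\sigma)}\Big).
\end{align*}
Here we used $\E[P^n|g|^q(U_\sigma)]=\int|g|^q\,d\mu_\sigma$. By \eqref{eq:dominate}, duality and the moment bound for $\pi$,
\[
\|v_\sigma\|_{L^p(\mu_\sigma)}\le CR^n(1-\sigma)^{-1/q}\Big(1+\log\frac1{1-\sigma}\Big)\E\jb{u_0}^{\max\{1+r,\,p+t\}}.
\]
This is integrable in $\sigma$ because $q>1$. Lemma~\ref{lem:AGS} completes the proof.\qed

\subsection{Small events}
Both splittings use the following notion. Fix $r,t,\theta,N$, with $1+r$ and $p+t$ admissible, and put $\epsilon_N=\theta^N/3$. Call an event $H$ \emph{small at $u$} if
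\[
\E_u\big[\|B_N\|\jb{u_N}^r;H\big]\le\epsilon_N\jb u^r\qquad\text{and}\qquad\E_u\big[\|B_N\|^p\jb{u_N}^t;H\big]\le\epsilon_N^p\jb u^t .
\]
For such an event and $|g|\le K_G$, H\"older's inequality gives
\begin{equation}\label{eq:small}
\E_u\big[\|B_N\|\,|g(u_N)|;H\big]\le\epsilon_NK_{P^NG}(u).
\end{equation}
Moreover,
\begin{equation}\label{eq:ratio}
\jb{u_N}/\jb u\le\|B_N\|+\jb{\xi_N}/\jb u\le\|B_N\|+\jb{\xi_N}.
\end{equation}
The right side does not depend on $u$ and has finite moments of orders $1+r$ and $p+t$. Hence there is $\delta>0$ such that \emph{every event of probability at most $\delta$ is small at every $u$}.

\subsection{Consequences of Assumption~\ref{as:labels}}
Let $F_n$ be the event that some nonzero $(a,a')\in\R^{2d}$ satisfies
\[
(a+\beta^{-j}a')^\top x_j=0\qquad\text{for all }1\le j\le n.
\]
These events decrease in $n$. Outside them, the label noise reaches every direction.
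\begin{lemma}\label{lem:degenerate}
Suppose that Assumption~\ref{as:labels} holds and that $s$ is admissible.
\begin{itemize}
\item[(a)] On $F_n^c$, the conditional law of $\xi_n$ given $x_1,\dots,x_n$ is equivalent to Lebesgue measure.
\item[(b)] For $0\le k\le s$, we have $\limsup_n\E[\|B_n\|^k;F_n]^{1/n}\le\lambda(s)$.
\item[(c)] Lebesgue measure is absolutely continuous with respect to $\pi$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Given the inputs, $\xi_n$ is a linear image of $(y_1,\dots,y_n)$, whose law is equivalent to Lebesgue measure. It suffices to show that the vectors $B_{n,j}(x_j,0)$ span $\R^{2d}$ on $F_n^c$. Suppose that $\ell\ne0$ is orthogonal to all of them, and put $\ell_j=B_{n,j}^\top\ell$. Then $\ell_j\perp(x_j,0)$. Hence $\ell_{j-1}=A_j^\top\ell_j=A_\circ^\top\ell_j$, where $A_\circ$ is the matrix in \eqref{eq:chain} with zero input.

The matrix $A_\circ^\top$ fixes $(a,-\beta a)$ and multiplies $(a',-a')$ by $\beta$. As $\beta\ne1$, we can write $\ell=(a,-\beta a)+\beta^{-n}(a',-a')$. The first block of $\ell_j$ is then $a+\beta^{-j}a'$, so $F_n$ occurs.

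(b) Fix $\theta>\lambda(s)$, and $L$ with $\E\|B_L\|^s<\theta^L$. Let $D_\epsilon$ be the event that some unit vector $e$ satisfies $|e^\top x_j|\le\epsilon|x_j|$ for all $j\le L$. By compactness, $D_\epsilon\downarrow D_0$ as $\epsilon\downarrow0$. On $D_0$ the matrix $B_L$ fixes $(e,e)$, so $\|B_L\|\ge1$ and $\|B_L\|^k\le\|B_L\|^s$. We can therefore fix $\epsilon\in(0,1)$ with
\[
\E[\|B_L\|^k;D_\epsilon]<\theta^L .
\]
Suppose that $F_n$ occurs, with the pair $(a,a')$. If $\beta^{-j}|a'|\le\epsilon|a|$, then $e=a/|a|$ satisfies $|e^\top x_j|\le\epsilon|x_j|$. If $|a|\le\epsilon\beta^{-j}|a'|$, then $e=a'/|a'|$ does. These conditions hold on an initial and a final interval of indices. At most $J$ indices lie between the two intervals, where the integer $J$ depends only on $\epsilon$ and $\beta$.

Cut $\{1,\dots,n\}$ into blocks of length $L$ and a shorter remainder. Outside one run of at most $J+1$ consecutive blocks, every full block satisfies its shifted copy of $D_\epsilon$. Sum over the position of this run, and use submultiplicativity and independence. This gives $\E[\|B_n\|^k;F_n]\le Cn\theta^n$.

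(c) By (b) with $k=0$, there is $n$ with $\Pr(F_n^c)>0$. If $\pi(\mathcal E)=0$, invariance gives $P^n(u,\mathcal E)=0$ for some $u$. By (a), $\mathcal E$ is Lebesgue null.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:split1}]
Here $r=1$ and $t=s-p$. Apply Lemma~\ref{lem:mixed} to the events $F_n$, with $(k,l)=(1,1)$ and with $(k,l)=(p,t)$. The required growth rates come from Lemma~\ref{lem:degenerate}(b), used with the admissible exponents $2$ and $s$. Since $\theta>\lambda(2)$ and $\theta^p>\lambda(s)$, we can fix $N$ so large that $F_N$ is small at every $u$ and
\[
\E\|B_N\|^2<\epsilon_N,\qquad\E\|B_N\|^s<\epsilon_N^p .
\]

\emph{Far from the origin.} By \eqref{eq:ratio} and dominated convergence, there is $M$ such that the sure event is small at every $u$ with $|u|\ge M$. For these $u$, \eqref{eq:small} gives $|T^Ng(u)|\le\epsilon_NK_{P^NG}(u)$.

\emph{Near the origin.} On $F_N^c$, let $\varphi$ be the conditional density of $\xi_N$ given the inputs. The conditional density of $u_N$ is its translate by $B_Nu$. Translation is continuous in $L^1$, so the measures $\Pr_u(u_N\in\cdot\,,F_N^c)$ with $|u|\le M+1$ form a compact family in total variation. By Lemma~\ref{lem:degenerate}(c), this family is uniformly absolutely continuous with respect to $\pi$.

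Since $|g|\le K_G$ and $\int G\,d\pi\le1$, we have $\pi(|g|>L)\to0$ as $L\to\infty$, uniformly in $g$ and $G$. We can thus fix $L$, independent of $g$ and $G$, such that $\Pr_u(|g(u_N)|>L,F_N^c)\le\delta$ for $|u|\le M+1$. Put
\[
h_0(u)=\E_u\big[B_N^\top g(u_N);\ |g(u_N)|\le L,\ F_N^c\big].
\]
The two discarded events are small, so $|T^Ng-h_0|\le2\epsilon_NK_{P^NG}$ on $\{|u|\le M+1\}$. Also $|h_0|\le L\E\|B_N\|$, and
\[
|h_0(u)-h_0(u')|\le L\,\E\big[\|B_N\|\,\|\varphi(\cdot-B_N(u-u'))-\varphi\|_{L^1};F_N^c\big].
\]
The right side tends to zero with $u-u'$ and does not involve $g$. Convolving $h_0$ with a fixed, sufficiently narrow mollifier therefore gives a field $h_1$ with $|h_1-h_0|\le\epsilon_N$, whose supremum and Lipschitz constant are at most $C$.

\emph{Gluing.} Let $\chi:\R^{2d}\to[0,1]$ be Lipschitz, equal to one for $|u|\le M$ and to zero for $|u|\ge M+1$. Then $h=\chi h_1$ satisfies $\|h\|_{(1)}\le C$ and
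\[
|T^Ng-h|\le\chi|T^Ng-h_1|+(1-\chi)|T^Ng|\le3\epsilon_NK_{P^NG}=\theta^NK_{P^NG}.\qedhere
\]
\end{proof}

\subsection{Consequences of Assumption~\ref{as:density}}
Assumption~\ref{as:density} is in force throughout this subsection.

\paragraph{Smoothing at every scale.}
For $\vartheta=(u,\kappa)\in\R^{2d}\times\R$, let $Q^k_\vartheta$ be the law of $B_ku+\kappa\xi_k$, and put $\bar Q_\vartheta=\frac12(Q^4_\vartheta+Q^5_\vartheta)$. These laws describe the rescaled chain:
\begin{equation}\label{eq:scaling}
P^k(u,\ell\mathcal E)=Q^k_{(u,1)/\ell}(\mathcal E)\qquad(\ell>0).
\end{equation}
\begin{lemma}\label{lem:smooth}
The following hold on the set $\{\vartheta\ne0\}$.
\begin{itemize}
\item[(a)] For $k\ge3$, the law $Q^k_\vartheta$ is absolutely continuous.
\item[(b)] The law $\bar Q_\vartheta$ is equivalent to Lebesgue measure.
\item[(c)] For $k\ge3$ and every integrable $\psi=\psi(z_1,\dots,z_k)$, the signed measure $\E[\psi;B_ku+\kappa\xi_k\in\cdot\,]$ is continuous in $\vartheta$ in total variation.
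\end{itemize}
\end{lemma}
\begin{proof}
(a) Write $B_ju+\kappa\xi_j=(w_j,w_{j-1})$ and $v_j=(1+\alpha)w_j-\alpha w_{j-1}$. Then
\[
e_j:=w_j-(1+\beta)w_{j-1}+\beta w_{j-2}=\gamma(\kappa y_j-x_j^\top v_{j-1})x_j .
\]
Condition on the past. If $\kappa\ne0$, the law of $(x_j,\kappa y_j-x_j^\top v_{j-1})$ is equivalent to Lebesgue measure, and hence so is the law of $e_j$. If $\kappa=0$ and $v_{j-1}\ne0$, the law of $e_j$ is equivalent to Lebesgue measure on $\{e:e^\top v_{j-1}<0\}$. Indeed, $x\mapsto-\gamma(x^\top v)x$ maps each half-space $\{\pm x^\top v>0\}$ diffeomorphically onto $\{e^\top v<0\}$. In both cases $v_j\ne0$ almost surely.

If $\kappa=0$ and $v_0=0$, then $u=(\alpha a,(1+\alpha)a)$ with $a\ne0$, and $v_1=(\alpha-\beta(1+\alpha))a\ne0$. Thus for every $\vartheta\ne0$ we have $v_j\ne0$ almost surely for all $j\ge1$. It follows that $(w_2,\dots,w_k)$ has a density.

(b) For $\kappa\ne0$ this follows from the description of $e_j$. Let $\kappa=0$ and condition on $(w_1,w_0)$. The law of $(w_2,\dots,w_k)$ is equivalent to Lebesgue measure on the open set
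\[
\mathcal O_k=\{e_j^\top v_{j-1}<0\text{ for }2\le j\le k\}.
\]
So the law of $(w_k,w_{k-1})$ is equivalent to Lebesgue measure on the projection of $\mathcal O_k$. It suffices to show that the projections for $k=4,5$ together contain every $(a',a)$ with $a^\top v_1\ne0$.

Set $(w_k,w_{k-1})=(a',a)$ and $w_j=(-1)^{j-1}Mv_1$ for $2\le j\le k-2$, and let $M\to\infty$. Then $e_2^\top v_1=-M|v_1|^2+O(1)$. For $3\le j\le k-1$, we have $e_j=-c_1w_{j-1}+O(1)$ and $v_{j-1}=c_2w_{j-1}+O(1)$ with $c_1,c_2\ge1$, so $e_j^\top v_{j-1}\to-\infty$. Finally,
\[
e_k^\top v_{k-1}=\begin{cases}-\alpha\beta M^2|v_1|^2+O(M),&\alpha>0,\\(-1)^{k-1}\beta M\,a^\top v_1+O(1),&\alpha=0.\end{cases}
\]
For at least one $k\in\{4,5\}$, all the constraints hold when $M$ is large.

(c) This is a standard argument on images of measures; compare \cite{DLS}. The map $\Phi_\vartheta(z_1,\dots,z_k)=B_ku+\kappa\xi_k$ is polynomial in all its arguments. Fix $\vartheta_0\ne0$. By (a) and Sard's theorem, $\Phi_{\vartheta_0}$ has a regular point. Its critical points therefore form a proper algebraic subset, which is closed and null.

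Near a regular point, $\Phi_\vartheta$ together with suitable coordinate functions is a diffeomorphism, on a neighbourhood that is the same for all $\vartheta$ close to $\vartheta_0$. Take a continuous signed density with compact support in such a neighbourhood. By the change of variables formula, its image under $\Phi_\vartheta$ is continuous at $\vartheta_0$ in total variation. Finite sums of such densities are dense in $L^1$, and taking images does not increase total variation. The claim follows by approximating the product of $\psi$ and the density of $(z_1,\dots,z_k)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:convex}]
For $s>0$, let $\mathcal L_s\phi(v)=\E\phi(A_1v)$ act on continuous, positively $s$-homogeneous functions. We identify these with continuous functions on the unit sphere. As in Lemma~\ref{lem:even}, the spectral radius of $\mathcal L_s$ is $\lambda(s)$.

By Lemma~\ref{lem:smooth} and compactness, $c_0=\inf_{|v|=1}\bar Q_{(v,0)}(|\cdot|>2)$ is positive. The positive operator $\frac12(\mathcal L_s^4+\mathcal L_s^5)$ maps $|\cdot|^s$ to a function that is at least $c_02^s|\cdot|^s$. Hence $\frac12(\lambda(s)^4+\lambda(s)^5)\ge c_02^s$. Thus $\lambda$ is positive and tends to infinity.

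The operator $\mathcal L_s^3$ is compact. This follows from the Arzel\`a--Ascoli theorem and Lemma~\ref{lem:smooth}(c), after truncating $\phi$ with the help of $\E\|B_3\|^s<\infty$. Lemma~\ref{lem:KR} gives a nonnegative eigenfunction $\tilde\phi$ of $\mathcal L_s^3$ with eigenvalue $\lambda(s)^3$. Then $\phi_s=\sum_{i=0}^2\lambda(s)^{-i}\mathcal L_s^i\tilde\phi$ satisfies $\mathcal L_s\phi_s=\lambda(s)\phi_s$. If $\phi_s(v)=0$ for a unit vector $v$, then $\int\phi_s\,d\bar Q_{(v,0)}=0$, which contradicts Lemma~\ref{lem:smooth}(b). So $\phi_s$ is positive on the sphere.

Let $0<s<s'$ and $\phi=(\phi_s\phi_{s'})^{1/2}$. For a unit vector $v$, the Cauchy--Schwarz inequality gives
\[
\E\phi(B_3v)\le(\lambda(s)\lambda(s'))^{3/2}\phi(v).
\]
Equality would make $(\phi_{s'}/\phi_s)(B_3v)$ almost surely constant. This is impossible: $B_3v$ has a density, and each level set of $\phi_{s'}/\phi_s$ meets each ray at most once. By continuity, the inequality is uniformly strict on the sphere. Iterating it gives $\lambda(\frac{s+s'}2)^2<\lambda(s)\lambda(s')$. Together with log-convexity, this proves strict log-convexity.
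\end{proof}

\paragraph{Comparison with the invariant distribution.}
The tail index enters the upper bound through the next lemma.
\begin{lemma}\label{lem:compare}
Let $\lambda(p)<1$, $\omega>\zeta$ and $\epsilon>0$. There is $c>0$ such that, for all $u$ and all Borel sets $\mathcal E$,
\[
P^3(u,\mathcal E)\ge\epsilon\quad\Longrightarrow\quad\pi(\mathcal E)\ge c\jb u^{-\omega}.
\]
\end{lemma}
\begin{proof}
Put $\mathcal S_j=\{2^j\le|u|<2^{j+1}\}$, $m_j=\pi(\mathcal S_j)$ and $\mathcal K=\{1\le|\vartheta|\le3\}$. Each $m_j$ is positive by Lemma~\ref{lem:degenerate}(c). For $j\ge0$ and $u\in\mathcal S_j$, we have $(u,1)/2^j\in\mathcal K$. Invariance and \eqref{eq:scaling} give
\begin{equation}\label{eq:shell}
\pi(2^j\mathcal E)\ge m_j\inf_{\vartheta\in\mathcal K}\bar Q_\vartheta(\mathcal E)\qquad(j\ge0).
\end{equation}
Taking $\mathcal E=\mathcal S_{\pm1}$ and using Lemma~\ref{lem:smooth}, we find $c_1>0$ with $m_{j\pm1}\ge c_1m_j$ for all $j\ge0$.

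\emph{Step 1: $m_j\ge c2^{-j\omega}$ for $j\ge0$.} The laws of $B_3v$ with $|v|=1$ are tight and uniformly absolutely continuous. So there is an integer $i_0\ge0$ such that, for all unit vectors $v,e$,
\begin{equation}\label{eq:direction}
\Pr\big(|e^\top B_3v|\ge2^{-i_0},\ |B_3v|\le2^{i_0}\big)\ge\tfrac12 .
\end{equation}
Choose $C_1\ge1$ with $\sum_{|l|\le i_0+2}m_{j+l}\le C_1m_j$ for all $j\ge i_0+2$. There are integers $n\ge1$ and $i\ge0$ with
\[
\Pr\big(2^i\le\|B_n\|<2^{i+1}\big)\ge4C_12^{-i\omega}.
\]
Otherwise $\E\|B_n\|^s$ would be bounded in $n$ for $\zeta<s<\omega$, although $\lambda(s)>1$. Necessarily $i\ge1$. Fix these $n$ and $i$.

Write $B_{n+3}=B_{n+3,3}B_3$. Condition on the first factor, and apply \eqref{eq:direction} with $e$ a top right singular vector of that factor. For $u\in\mathcal S_j$, with probability at least $2C_12^{-i\omega}$,
\[
2^{j+i-i_0}\le|B_{n+3}u|\le2^{j+i+i_0+2}.
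\]
For large $j$ we have $\Pr(|\xi_{n+3}|>2^{j+i-i_0-1})\le C_12^{-i\omega}$. Then $u_{n+3}$ lies in $\bigcup_{|l|\le i_0+2}\mathcal S_{j+i+l}$ with probability at least $C_12^{-i\omega}$. Invariance gives $C_1m_{j+i}\ge C_12^{-i\omega}m_j$ for all large $j$. Iterating along each residue class modulo $i$ proves the claim.

\emph{Step 2: there is $c_2>0$ such that $Q^3_\vartheta(\mathcal E)\ge\epsilon$ implies $\bar Q_{\vartheta'}(\mathcal E)\ge c_2$, for all $\vartheta,\vartheta'\in\mathcal K$.} Suppose not. Compactness and Lemma~\ref{lem:smooth}(c) then give fixed $\vartheta,\vartheta'\in\mathcal K$ and sets $\mathcal E_l$ with $\liminf_lQ^3_\vartheta(\mathcal E_l)\ge\epsilon$ and $\bar Q_{\vartheta'}(\mathcal E_l)\to0$. This contradicts $Q^3_\vartheta\ll\bar Q_{\vartheta'}$, which holds by Lemma~\ref{lem:smooth}(a,b).

\emph{Step 3.} Given $u$, choose $j\ge0$ with $2^j\le\jb u<2^{j+1}$. Then $\vartheta=(u,1)/2^j$ lies in $\mathcal K$. If $P^3(u,\mathcal E)\ge\epsilon$, then $Q^3_\vartheta(2^{-j}\mathcal E)\ge\epsilon$. By \eqref{eq:shell} and the first two steps, $\pi(\mathcal E)\ge c_2m_j\ge c\jb u^{-\omega}$.
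\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:split2}]
Take $N=3$ and $t=0$, so that $|g|\le\jb\cdot^r+G^{1/q}$.

\emph{Truncation.} The event $|g(u_3)|>L\jb u^r$ requires
\[
\jb{u_3}^r>\tfrac L2\jb u^r\qquad\text{or}\qquad G(u_3)>(L/2)^q\jb u^{rq}.
\]
By \eqref{eq:ratio}, the first alternative has probability at most $\delta/2$ for large $L$, uniformly in $u$. The set $\{G>(L/2)^q\jb u^{rq}\}$ has $\pi$-measure at most $(2/L)^q\jb u^{-rq}$. Since $rq>\zeta$, Lemma~\ref{lem:compare} shows that the second alternative also has probability at most $\delta/2$ for large $L$, uniformly in $u$ and $G$. Fix such an $L$.

Let $[a]_M$ denote the projection of a vector $a$ onto the centred ball of radius $M$. It is $1$-Lipschitz in $M$. Put
\[
h_0(u)=\E_u\big[B_3^\top[g(u_3)]_{L\jb u^r}\big].
\]
Then $|h_0(u)|\le C\jb u^r$, and \eqref{eq:small} gives $|T^3g-h_0|\le\epsilon_3K_{P^3G}$.

\emph{Continuity at scale $\jb u$.} For $\vartheta=(u,\kappa)$, consider the matrix-valued measure $\mathcal M_\vartheta=\E[B_3^\top;B_3u+\kappa\xi_3\in\cdot\,]$. Changing first the starting point and then the truncation level gives
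\[
|h_0(u)-h_0(u')|\le L\jb u^r\big\|\mathcal M_{(u,1)/\jb u}-\mathcal M_{(u',1)/\jb u}\big\|_{\mathrm{TV}}+L\big|\jb u^r-\jb{u'}^r\big|\,\E\|B_3\|.
\]
The point $(u,1)/\jb u$ lies on the unit sphere. By Lemma~\ref{lem:smooth}(c), $\mathcal M_\vartheta$ is uniformly continuous on $\{\frac12\le|\vartheta|\le2\}$. Hence there is $\epsilon\in(0,\frac12)$, independent of $u$, $g$ and $G$, such that
\[
|u-u'|\le\epsilon\jb u\quad\Longrightarrow\quad|h_0(u)-h_0(u')|\le\epsilon_3\jb u^r .
\]

\emph{Mollification.} Let $\varphi$ be a smooth probability density supported in the unit ball, and put
\[
h(u)=\int h_0(u')\,(\epsilon\jb u)^{-2d}\,\varphi\Big(\frac{u'-u}{\epsilon\jb u}\Big)\,du'.
\]
Then $|h(u)-h_0(u)|\le\epsilon_3\jb u^r$, so $|T^3g-h|\le2\epsilon_3K_{P^3G}\le\theta^3K_{P^3G}$. The gradient of the kernel with respect to $u$ has $L^1(du')$-norm at most $C/\jb u$, and $|h_0(u')|\le C\jb u^r$ on its support. Thus $\|\nabla h(u)\|\le C\jb u^{r-1}$. Since $r\ge1$ and $|h(0)|\le C$, integration along segments gives $\|h\|_{(r)}\le C$.
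\end{proof}

\subsection{Rates in the examples}\label{app:examples}
\begin{proof}[Proof of Lemma~\ref{lem:iso}]
Constants in this proof do not depend on $d$. For $\sigma=1$, the roots of \eqref{eq:char} are $\beta+O(\gamma)$ and $1-\gamma/(1-\beta)+O(\gamma^2)$. This gives the expansion of $\rho$.

For $u=(w,w^-)$, use the standard variables $m=w-w^-$ and $\bar w=w+\frac\beta{1-\beta}m$ (see for instance \cite{Wu}). Put $v=w+\alpha m$ and $e=\frac\eta dx_1x_1^\top v$. The matrix $A_1$ sends $(\bar w,m)$ to $(\bar w-e,\beta m-(1-\beta)e)$. Fix $\epsilon$ with $0<|\epsilon|<1$, and let $V(u)=|\bar w|^2+\epsilon|m|^2$. Then
\[
V(A_1u)=V(u)-\epsilon(1-\beta^2)|m|^2+H,\qquad H=-2\big(\bar w+\epsilon\beta(1-\beta)m\big)^\top e+\big(1+\epsilon(1-\beta)^2\big)|e|^2 .
\]
For both input distributions, $\E e=\eta v/d$, $\E|e|^2=\eta^2|v|^2(d+O(1))/d^2$ and $\|H\|_{L^3}=O(|u|^2/d)$. Since $v=\bar w+O(|m|)$,
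\[
\E H=-\frac{a_\epsilon}dV(u)+O\Big(\frac{|m||u|}d+\frac{|u|^2}{d^2}\Big),\qquad a_\epsilon=2\eta-\eta^2\big(1+\epsilon(1-\beta)^2\big).
\]
The error is at most $\frac12|\epsilon|(1-\beta^2)|m|^2+C_\epsilon|u|^2/d^2$, and $|u|^2\le C(V(u)+2|m|^2)$. For large $d$, it follows that
\begin{align*}
\E V(A_1u)&\le(1-a_\epsilon/d+C_\epsilon/d^2)\,V(u)&&\text{if }\epsilon>0,\\
\E V(A_1u)&\ge(1-a_\epsilon/d-C_\epsilon/d^2)\,V(u)&&\text{if }\epsilon<0.
\end{align*}
Iterate both inequalities, the second from a nonzero point with $m=0$. Letting $d\to\infty$ and then $\epsilon\to0$ gives $\lambda(2)=1-(a_0+o(1))/d$, where $a_0=\eta(2-\eta)$.

For $\epsilon>0$, the bound on $\|H\|_{L^3}$ also gives $\E V(A_1u)^3\le(\E V(A_1u))^3+C_\epsilon V(u)^3/d^2$. Hence $\lambda(6)\le1-(3a_0+o(1))/d$, which is below $\lambda(2)^2$ for large $d$. Corollary~\ref{cor:exact} applies with $s=6$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hb}]
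We use the weak-disorder expansion familiar from random Schr\"odinger operators \cite{PF}. Conjugation by $\operatorname{diag}(1,\sqrt\beta)$ turns $A_1$ into $\sqrt\beta\,O_X$, where
\[
O_X=\begin{bmatrix}1-X&-1\\1&0\end{bmatrix},\qquad X=\frac\gamma{\sqrt\beta}\,(x_1^2-\E x_1^2).
\]
Here $\E X=0$, $\E X^2=4\epsilon^2+O(\epsilon^4)$, and $\|X\|_{L^k}=O(\epsilon)$ for each $k$. In the coordinates $(\frac{\sqrt3}2v_1,\frac12v_1-v_2)$, the matrix $O_0$ is a rotation by an angle of size $\pi/3$. In particular $\rho=\sqrt\beta$.

Let $|\cdot|_*$ be the Euclidean norm in these coordinates, and let $v$ have coordinates $(\cos\psi,\sin\psi)$. Then
\[
|O_Xv|_*^2=1-\tfrac2{\sqrt3}X\sin2\psi+\tfrac43X^2\cos^2\psi .
\]
By Taylor's formula, uniformly in $\psi$ and for $s$ in compact subsets of $[2,\infty)$,
\[
\E|O_Xv|_*^s=1+4\epsilon^2\Big(\frac{2s}3\cos^2\psi+\frac{s(s-2)}6\sin^22\psi\Big)+O(\epsilon^3).
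\]
Apply this over three consecutive steps. In the terms of order $\epsilon^2$, we may replace the current vector by its unperturbed value at a cost of $O(\epsilon^3)$. Both $\cos^2\psi$ and $\sin^22\psi$ average to $\frac12$ over three angles spaced by $\pi/3$. Three steps thus multiply the $s$-th moment by $1+\epsilon^2s(s+2)+O(\epsilon^3)$, uniformly in $v$. Restoring the factor $\sqrt\beta$ gives
\[
\log\lambda(s)=\frac{\epsilon^2}3\,s\,(s+2-2\eta)+O(\epsilon^3).
\]
So $\lambda(2)<1$ for small $\epsilon$, $\zeta\to2\eta-2$, and $1+\zeta/2\to\eta$. The stated limits follow, and Theorem~\ref{thm:exact} gives $R_2$.
\end{proof}

\subsection{The case of SGD}\label{app:sgd}
Theorems~\ref{thm:exact} and~\ref{thm:general} also hold for SGD on $\R^d$, with $A_n=I-\gamma x_nx_n^\top$, $b_n=\gamma y_nx_n$, the unit ball as $\mathcal U$, and no condition on $\alpha,\beta$. Only three lemmas use the form of the matrices.

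Lemma~\ref{lem:rest} is immediate. In Lemma~\ref{lem:degenerate}, let $F_n$ be the event that $x_1,\dots,x_n$ do not span $\R^d$. Part (a) then holds with $A_\circ=I$, and part (b) holds because $\|B_n\|\ge1$ on $F_n$. In Lemma~\ref{lem:smooth}, take $v_j=w_j$ and $e_j=w_j-w_{j-1}$. In part (b), prescribe only $w_k$ and let the alternating path run up to $w_{k-1}$. The last constraint is then $(w_k-w_{k-1})^\top w_{k-1}<0$, which holds for large $M$. The remaining proofs are unchanged, with $d$ in place of $2d$.

\end{document}
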